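# Fast Rates for Non-Realizable Collaborative PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players with different distributions pool their samples to train one classifier that is accurate for each of them. For a class of VC dimension $d$, Nguyễn and Zakynthinou learn a deterministic classifier with error $(2+\alpha)\mathrm{OPT}+\epsilon$ from $\tilde O\big(\frac{d+k}{\alpha^4\epsilon}\big)$ samples, and later work implies the bound $\tilde O\big(\frac{d+k}{(\alpha+\epsilon)\epsilon}\big)$. We remove $\alpha$ from the dimension term with an oracle-efficient algorithm that uses $\tilde O\big(\frac d\epsilon+\frac{k}{(\alpha+\epsilon)\epsilon}\big)$ samples. This algorithm competes even with the best mixture of classifiers. For that guarantee it is optimal up to logarithmic factors, for every $\alpha\in[0,1]$ and every class with $d\ge2$. Against the best single classifier we remove $\alpha$ altogether and obtain error $2\,\mathrm{OPT}+\epsilon$ from $\tilde O\big((d+k\sqrt{\min\{d,k\}})/\epsilon\big)$ samples.

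## 1 Introduction

The benefit of sharing data between tasks has been studied in several forms, including multi-task learning [2] and adaptation from multiple sources [11]. This paper concerns the collaborative PAC model of Blum, Haghtalab, Procaccia and Qiao [3]. Each of $k$ players has a distribution of labeled examples, and a learner may request samples from any of them. It must output one classifier whose error on every distribution is comparable to $\mathrm{OPT}$, the smallest worst-player error in a class $\mathcal F$ of VC dimension $d$. We require this classifier to be deterministic. For example, an agency that applies one eligibility rule in many regions should give the same answer to identical applications.

Drawing a full training set from every player gives any fixed approximation factor above $1$ with $\tilde O(dk/\epsilon)$ samples. The purpose of collaboration is to avoid the product $dk$. When $\mathrm{OPT}=0$, the algorithms of [3], of Chen, Zhang and Zhou [4], and of Nguyễn and Zakynthinou [12] use $\tilde O((d+k)/\epsilon)$ samples. For arbitrary $\mathrm{OPT}$, Theorem 3 of [12] gives a deterministic classifier with error $(2+\alpha)\mathrm{OPT}+\epsilon$, with probability $1-\delta$, from
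$$O\Big(\frac{\ln k}{\alpha^4\epsilon}\Big(d\ln\frac1\epsilon+k\ln\frac k\delta\Big)\Big)$$
samples.

Later work concentrated on randomized classifiers. Haghtalab, Jordan and Zhao [7] treated finite classes, and Peng [14] and Zhang et al. [16] treated VC classes. The algorithm of [16] reaches error $\mathrm{OPT}+\epsilon$ with $\tilde O((d+k)/\epsilon^2)$ samples, which Zhang and Zhou [15] refined to $\tilde O((d+k)(\mathrm{OPT}+\epsilon)/\epsilon^2)$. Larsen, Montasser and Zhivotovskiy [8] showed that derandomizing such classifiers without a multiplicative loss is computationally hard in general, although it is possible when all players share the conditional law of the label. A majority vote is always available and at most doubles the error. Applied to [15], it gives error $(2+\alpha)\mathrm{OPT}+\epsilon$ with $\tilde O\big(\frac{d+k}{(\alpha+\epsilon)\epsilon}\big)$ samples. To our knowledge, this is the best collaborative bound for this guarantee in the literature. At $\alpha=0$ it is $\tilde O((d+k)/\epsilon^2)$.

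In Section 3 we give an oracle-efficient algorithm for the same guarantee with sample complexity
$$O\Big(\frac{\ln k}{\epsilon}\,d\ln\frac2\epsilon+\frac{k}{(\alpha+\epsilon)\epsilon}\ln^2\frac{k}{\epsilon\delta}\Big).$$
Its dimension term is that of the realizable Algorithm R1 of [12], even at $\alpha=0$. The guarantee also holds when $\mathrm{OPT}$ is replaced by the error of the best mixture of classifiers, which can be much smaller. For that benchmark we prove a lower bound that matches in all parameters up to logarithmic factors. In Section 4 we return to the original benchmark and obtain error $2\,\mathrm{OPT}+\epsilon$ with $\tilde O\big((d+k\sqrt{\min\{d,k\}})/\epsilon\big)$ samples, so that the whole bound is nearly linear in $1/\epsilon$.

Several of our tools come from earlier work. Testing players and doubling their weights is the method of [4, 12]. Playing multiplicative-weights algorithms [6, 10] against each other on fresh samples follows [7]. Separating heavy points from points that can be rounded at random follows [8], and using one random seed per cell of the domain follows Noarov and Roth [13]. Section 4 uses the fact that a majority of few voters loses strictly less than a factor of two, which also underlies [1]. The main new ingredient is to give each heavy point its own learning rate and a rounding window of matching width, both inversely proportional to its mass.

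## 2 Model

There are $k\ge2$ distributions $D_1,\dots,D_k$ on $\mathcal X\times\{0,1\}$ and a class $\mathcal F$ of functions $\mathcal X\to\{0,1\}$ with VC dimension $d\ge1$. The players may disagree about labels. We make the usual measurability assumptions and take $\mathcal X\subseteq\mathbb R$. Up to relabeling, this covers every standard Borel space, including countable sets and $\mathbb R^n$. The algorithms use only the order on $\mathcal X$, which need not be related to $\mathcal F$.

For $p:\mathcal X\to[0,1]$ and $R\subseteq\mathcal X$, let
$$\mathrm{err}^R_D(p)=\mathbb E_{(x,y)\sim D}\big[\mathbf 1[x\in R]\,|p(x)-y|\big].$$
We omit $R$ when $R=\mathcal X$, and we identify a sample with its empirical distribution. This quantity is affine in $p$. The two benchmarks are
$$\mathrm{OPT}=\inf_{h\in\mathcal F}\max_i\mathrm{err}_{D_i}(h),\qquad \overline{\mathrm{OPT}}=\inf_{p\in\mathrm{conv}(\mathcal F)}\max_i\mathrm{err}_{D_i}(p)\le\mathrm{OPT}.$$
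The learner knows neither. It samples adaptively and may use randomness during training, but it must return a fixed function $f:\mathcal X\to\{0,1\}$, which need not belong to $\mathcal F$.

An algorithm is *oracle-efficient* if it runs in polynomial time given an oracle that minimizes the error over $\mathcal F$ on a nonnegatively weighted sample. Evaluating a hypothesis and comparing two points each count as one operation.

Throughout, $C$ is a sufficiently large absolute constant, and
$$\Lambda=C\ln\frac{k}{\epsilon\delta},\qquad s=2\lceil\log_2k\rceil.$$
The notation $\tilde O$ hides factors polylogarithmic in $d,k,1/\epsilon,1/\delta$. Each upper bound proof uses $O(k\ln k)$ events, each of which fails with probability $O(e^{-\Lambda})$ given the preceding ones. We say that such events hold *with high probability*. By the choice of $C$, their total failure probability is at most $\delta/2$.

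## 3 Sample complexity bounds against the best mixture

A majority vote loses its full factor of two only at points where the vote is nearly tied. Suppose that we instead fix the label of $x$ by a coin toss whenever the vote is within $\gamma$ of one half. The factor at $x$ then improves to $2(1-\gamma)$, at the risk of an additional error of order $\gamma$ times the mass of $x$. The improvement pays exactly for the multiplicative loss of an online learner with learning rate $\gamma$.

We therefore choose $\gamma$ inversely proportional to the mass, and we learn each heavy point separately, without using $\mathcal F$. On light points, random rounding saves a constant factor, so it suffices to estimate errors there within a constant factor close to one. The VC dimension enters only through these estimates, which is why its term does not depend on $\alpha$.

Both of our algorithms use the four procedures below. They have parameters $\kappa,\epsilon',\tau\in(0,1)$ and share player weights $w_i$, initially equal to $1$. We write $u(z)=(1+\kappa)z+\epsilon'$, and $u^j$ denotes the $j$-fold composition.

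---

**Procedure PILOT.** Draw a sample $U_i$ of size $n_0=\lceil C(\Lambda+\ln(1/\tau))/\tau\rceil$ from each $D_i$. Let $n_0\mu(x)$ be the total number of occurrences of $x$ in these samples, and let $y_0(x)$ be a most frequent label of $x$. The *heavy* set is $A=\{x:\mu(x)\ge\tau\}$ and the *light* set is $L=\mathcal X\setminus A$. Partition $L$ into *cells*: the sampled light points, as singletons, and the maximal intervals containing no sampled point.

**Procedure DRAW.** Let $\Phi=\sum_iw_i$ and $n=\big\lceil\frac{C}{\kappa\epsilon'}\big(d\ln\frac2{\kappa\epsilon'}+k\Lambda\big)\big\rceil$. Draw a sample $S_i$ of size $\lceil n(w_i/\Phi+1/k)\rceil$ from each $D_i$.

**Procedure TEST$(p,R)$.** Draw a sample $T_i$ of size $\lceil3\Lambda/(\kappa\epsilon')\rceil$ from each $D_i$. Double $w_i$ if $\mathrm{err}^R_{T_i}(p)>u^2(\mathrm{err}^R_{S_i}(p))$, where $S_i$ comes from the latest call to DRAW.

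**Procedure ROUND$(p^{(1)},\dots,p^{(t)})$.** Let $\psi(x)$ be $\big(\sum_rp^{(r)}(x)-s\big)/(t-2s)$, clipped to $[0,1]$. For each cell $I$, draw an independent uniform $\xi_I\in[0,1]$ and label every $x\in I$ by $\mathbf 1[\psi(x)>\xi_I]$.

---

**Algorithm A1**

**Initialize:** $\epsilon'=\epsilon/120$, $\alpha'=\alpha/20$, $\kappa=1/10$, $\tau=\epsilon'/\Lambda$, $t=12s$, $J=t\lceil6\Lambda/(t\alpha'\epsilon')\rceil$ and $B=\lceil27k\Lambda\rceil$. Let $q_1$ be uniform on $[k]$.

1. Run PILOT. For each $x\in A$, set $\gamma(x)=\tau/(20\mu(x))$, and give weight $1-\epsilon'$ to the label $y_0(x)$ and weight $\epsilon'$ to the other label. At all times, $v(x)$ denotes the normalized weight of label $1$ at $x$.
2. For each round $r=1,\dots,t$:
   - Run DRAW to obtain $S_1^{(r)},\dots,S_k^{(r)}$.
   - For each step $j=(r-1)J/t+1,\dots,rJ/t$:
     - Let $h_j\in\mathcal F$ minimize $\sum_iq_{j,i}\,\mathrm{err}^L_{S_i^{(r)}}(h)$.
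     - Draw $B$ *training examples* from $\sum_iq_{j,i}D_i$, one at a time. After an example $(x,y)$ with $x\in A$, multiply the weight of label $1-y$ at $x$ by $1-\gamma(x)$. Let $v_j$ be the average of the $B$ states of $v$ just before these examples.
     - For each $i$, draw a fresh $(x,y)\sim D_i$ and set
     $$g_{j,i}=\mathbf 1[x\in A](1-\gamma(x))|v_j(x)-y|+0.9\,\mathrm{err}^L_{S_i^{(r)}}(h_j).$$
     - **Update:** $q_{j+1,i}\propto q_{j,i}(1+\alpha')^{g_{j,i}/2}$.
   - Let $p^{(r)}$ be the average of the $h_j$ of this round, and run TEST$(p^{(r)},L)$.
3. Let $\bar v=\frac1J\sum_jv_j$. For $x\in A$, set $f(x)=\mathbf 1[\bar v(x)>1/2]$ if $|\bar v(x)-1/2|\ge\gamma(x)$. Otherwise fix $f(x)$ by an independent fair coin.
4. Define $f$ on $L$ by ROUND$(p^{(1)},\dots,p^{(t)})$. **Return** $f$.

---

The algorithm keeps two sets of player weights. The weights $q$ change slowly and balance the errors of the players. The weights $w$ change only $O(\ln k)$ times and move samples toward players on whom the light part has been overfitted. We will show that each player is overfitted in at most $s$ rounds, and that the clipping in ROUND removes the effect of those rounds.

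**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\alpha\in(0,1]$. With probability at least $1-\delta$, Algorithm A1 returns a deterministic classifier $f$ with $\mathrm{err}_{D_i}(f)\le(2+\alpha)\overline{\mathrm{OPT}}+\epsilon$ for all $i\in[k]$. It is oracle-efficient and uses*
$$m=O\Big(\frac{\ln k}{\epsilon}\,d\ln\frac2\epsilon+\frac{k}{\alpha\epsilon}\ln^2\frac{k}{\epsilon\delta}\Big)$$
*samples.*

Since $\overline{\mathrm{OPT}}\le1$, we may run the algorithm with $\max\{\alpha,\epsilon/2\}$ and $\epsilon/2$ in place of $\alpha$ and $\epsilon$. This replaces $1/\alpha$ by $1/(\alpha+\epsilon)$ in the bound and covers $\alpha=0$.

The proof needs a concentration lemma and three lemmas about the procedures. The concentration bounds are standard, and the argument for part (b) is an offset symmetrization as in [9]. We include proofs because our samples are not identically distributed.

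**Lemma 1.1.** *Let $\kappa\in(0,1]$ and $z>0$.*

*(a) Let $X_1,\dots,X_N\in[0,1]$ be an adapted sequence, let $X$ be its sum, and let $M$ be the sum of its conditional means. Each of the inequalities*
$$X\le(1+\kappa)M+3z/\kappa,\qquad M\le(1+\kappa)X+3z/\kappa$$
*fails with probability at most $e^{-z}$.*

*(b) Let $Z_1,\dots,Z_N$ be independent. Let $\mathcal G$ be a class of $\{0,1\}$-valued functions with at most $\Pi$ patterns on any $2N$ points. With probability at least $1-e^{-z}$, every $g\in\mathcal G$ satisfies*
$$\sum_j\mathbb E\,g(Z_j)\le(1+\kappa)\sum_jg(Z_j)+\frac3\kappa(z+\ln\Pi).$$

*Proof.* Put $\lambda=\kappa/3$.

(a) A random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{cY}\le\exp((e^c-1)\mathbb EY)$ for all real $c$. Also, $e^\lambda-1\le(1+\kappa)\lambda$ and $1-e^{-(1+\kappa)\lambda}\ge\lambda$. Successive conditioning shows that $e^{\lambda(X-(1+\kappa)M)}$ and $e^{\lambda(M-(1+\kappa)X)}$ have mean at most $1$. The claim follows from Markov's inequality.

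(b) Let $Z'_j$ be independent copies of the $Z_j$. By Jensen's inequality,
$$\mathbb E\sup_g e^{\lambda\sum_j(\mathbb Eg(Z_j)-(1+\kappa)g(Z_j))}\le\mathbb E\sup_g\prod_je^{\lambda(g(Z'_j)-(1+\kappa)g(Z_j))}.$$
Swapping each pair $Z_j,Z_j'$ independently with probability $1/2$ does not change the right side. Fix the $2N$ points and one pattern on them. If $g(Z_j)=g(Z_j')$, the $j$-th factor is at most $1$. Otherwise its mean over the swap is
$$e^{-\kappa\lambda/2}\cosh((1+\kappa/2)\lambda)\le e^{-\kappa\lambda/2+9\lambda^2/8}\le1.$$
Summing over patterns bounds the right side by $\Pi$, and Markov's inequality finishes the proof. ∎

**Lemma 1.2.** *The output of PILOT satisfies $\sum_x\mu(x)=k$ and, for every $p:\mathcal X\to[0,1]$,*
$$\sum_{x\in A}\mu(x)|p(x)-y_0(x)|\le2\sum_i\mathrm{err}_{U_i}(p).\tag{1}$$
*With high probability, under every $D_i$, each cell has mass at most $3\tau$ and each $x\in A$ has mass at most $3\mu(x)$.*

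*Proof.* There are $kn_0$ pilot examples, and at least half of those at $x$ carry the label $y_0(x)$. This gives the first two statements.

Apply Lemma 1.1(b) to $U_i$ and the class of intervals, with $\kappa=1$, $z=\Lambda$ and $\Pi=(2n_0+1)^2$. By the choice of $n_0$, the mass of every interval is at most twice its empirical mass plus $\tau$. The empirical mass of a cell is below $\tau$. That of $x\in A$ is at most $\mu(x)$, and $\tau\le\mu(x)$. ∎

**Lemma 1.3.** *Fix $R\subseteq\mathcal X$ and $p^*:\mathcal X\to[0,1]$. Consider $t\le12s$ rounds, each of which runs DRAW, chooses some $p^{(r)}\in\mathrm{conv}(\mathcal F)$ using any data seen so far, and runs TEST$(p^{(r)},R)$. With high probability, for every player $i$:*

*(a) $\mathrm{err}^R_{S_i^{(r)}}(p^*)\le u(\mathrm{err}^R_{D_i}(p^*))$ in all rounds.*

*(b) $\mathrm{err}^R_{D_i}(p^{(r)})\le u^3\big(\mathrm{err}^R_{S_i^{(r)}}(p^{(r)})\big)$ for all $r$ in a set $G_i$ of at least $t-s$ rounds.*

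*Proof.* Each $S_i$ and $T_i$ has at least $3\Lambda/(\kappa\epsilon')$ elements. Lemma 1.1(a) therefore gives (a). Since $T_i$ is drawn after $p^{(r)}$ is chosen, it also gives
$$\mathrm{err}^R_{T_i}(p^{(r)})\le u(\mathrm{err}^R_{D_i}(p^{(r)})),\qquad \mathrm{err}^R_{D_i}(p^{(r)})\le u(\mathrm{err}^R_{T_i}(p^{(r)})).\tag{2}$$

Fix a round and condition on the earlier ones. Tag each of the at most $3n$ examples from DRAW with its player. Apply Lemma 1.1(b) to the functions
$$(i,x,y)\mapsto\mathbf 1[i\in I,\ x\in R,\ h(x)\ne y],\qquad I\subseteq[k],\ h\in\mathcal F.$$
By Sauer's lemma we may take $\Pi=2^k(6en/d)^d$. With high probability, for all $I$ and $h$,
$$\sum_{i\in I}|S_i|\big(\mathrm{err}^R_{D_i}(h)-(1+\kappa)\mathrm{err}^R_{S_i}(h)\big)\le\frac3\kappa\Big(\Lambda+k+d\ln\frac{6en}d\Big)\le\frac{\epsilon'n}{40}.\tag{3}$$
The last step uses the choice of $n$ and the inequality $d\ln(6en/d)\le d\ln(6e/c)+cn$ with $c=\kappa\epsilon'/240$. The left side of (3) is affine in $h$, so (3) holds on all of $\mathrm{conv}(\mathcal F)$.

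Let $I$ be the set of players with $\mathrm{err}^R_{D_i}(p^{(r)})>u(\mathrm{err}^R_{S_i}(p^{(r)}))$. Since $|S_i|\ge nw_i/\Phi$, inequality (3) gives $\sum_{i\in I}w_i\le\Phi/40$. By the first inequality in (2), only weights of players in $I$ are doubled. Hence $\Phi$ grows by a factor of at most $41/40$ per round, and no weight is doubled more than
$$\log_2k+12s\log_2(41/40)\le s$$
times. In every round in which $w_i$ is not doubled, the second inequality in (2) gives the bound in (b). ∎

**Lemma 1.4.** *Let $t>2s$. For every $G\subseteq[t]$ with $|G|\ge t-s$, the function $\psi$ of ROUND satisfies*
$$\mathrm{err}^L_{D_i}(\psi)\le\frac1{t-2s}\sum_{r\in G}\mathrm{err}^L_{D_i}(p^{(r)}).$$
*With high probability, the labeling $f$ returned by ROUND satisfies $\mathrm{err}^L_{D_i}(f)\le(1+\kappa)\mathrm{err}^L_{D_i}(\psi)+9\tau\Lambda/\kappa$ for all $i$.*

*Proof.* For either label $y$, the value $|\psi(x)-y|$ equals $\big(\sum_r|p^{(r)}(x)-y|-s\big)/(t-2s)$ clipped to $[0,1]$. The rounds outside $G$ contribute at most $s$ to this sum, which proves the first statement.

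Given $\psi$, the contributions of the cells to $\mathrm{err}^L_{D_i}(f)$ are independent, and their means sum to $\mathrm{err}^L_{D_i}(\psi)$. By Lemma 1.2 they lie in $[0,3\tau]$. Divide them by $3\tau$ and apply Lemma 1.1(a). ∎

*Proof of Theorem 1.* Define the discounted heavy error and the average empirical light error by
$$a_i(v)=\mathbb E_{D_i}\big[\mathbf 1[x\in A](1-\gamma(x))|v(x)-y|\big],\qquad b_i=\frac1t\sum_r\mathrm{err}^L_{S_i^{(r)}}(p^{(r)}).$$

**Claim 1.1.** *With high probability, $a_i(\bar v)+0.9\,b_i\le(1+10\alpha')\overline{\mathrm{OPT}}+10\epsilon'$ for all $i$.*

**Claim 1.2.** *With high probability, $\mathrm{err}^A_{D_i}(f)\le2a_i(\bar v)+\epsilon'$ for all $i$.*

We first deduce the error bound from the claims. We have $t/(t-2s)=1.2$ and $u^3(z)=1.331z+3.31\epsilon'$. Lemmas 1.3(b) and 1.4 give
$$\mathrm{err}^L_{D_i}(f)\le1.1\cdot1.2\cdot u^3(b_i)+90\epsilon'\le1.8\,b_i+95\epsilon'.$$
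Adding the heavy part,
$$\mathrm{err}_{D_i}(f)\le2\big(a_i(\bar v)+0.9\,b_i\big)+96\epsilon'\le(2+20\alpha')\overline{\mathrm{OPT}}+116\epsilon'\le(2+\alpha)\overline{\mathrm{OPT}}+\epsilon.$$

*Proof of Claim 1.1.* Let $\nu=\overline{\mathrm{OPT}}+\epsilon'$. Before any sampling, fix $p^*\in\mathrm{conv}(\mathcal F)$ with error at most $\nu$ on every $D_i$. Write $\phi(z)=(1+\alpha')z+\epsilon'$, and let $\operatorname{avg}_j$ denote the average over the $J$ steps. For a step $j$ in round $r$, the variable $g_{j,i}\in[0,2]$ has conditional mean
$$\ell_{j,i}=a_i(v_j)+0.9\,\mathrm{err}^L_{S_i^{(r)}}(h_j).$$
The quantity to be bounded is $\operatorname{avg}_j\ell_{j,i}$.

*The players.* Since $(1+\alpha')^z\le1+\alpha'z$ on $[0,1]$, comparing one unnormalized weight with the sum of all of them gives
$$(1+\alpha')^{\sum_jg_{j,i}/2}\le k\exp\Big(\frac{\alpha'}2\sum_j\langle q_j,g_j\rangle\Big).$$
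Take logarithms, and use $\ln(1+\alpha')\ge\alpha'/(1+\alpha')$ and $J\ge6\Lambda/(\alpha'\epsilon')$. This yields $\operatorname{avg}_jg_{j,i}\le\phi(\operatorname{avg}_j\langle q_j,g_j\rangle)$. Now apply Lemma 1.1(a), with $\alpha'$ in place of $\kappa$, to the sequences $g_{j,i}/2$ and $\langle q_j,g_j\rangle/2$. With high probability, for all $i$,
$$\operatorname{avg}_j\ell_{j,i}\le\phi^3\big(\operatorname{avg}_j\langle q_j,\ell_j\rangle\big).\tag{4}$$

*The heavy points.* Let $a^*=\operatorname{avg}_j\sum_iq_{j,i}\mathrm{err}^A_{D_i}(p^*)$, and define $b^*$ in the same way with $L$ in place of $A$. Then $a^*+b^*\le\nu$.

Fix $x\in A$ and write $\gamma=\gamma(x)$. Let $Q_x$ be the sum of $|v(x)-y|$ over the training examples at $x$, with $v$ evaluated just before each example. For a label $c$, let $\pi_c$ be its initial weight, and let $N_c$ count the training examples at $x$ with label $1-c$. Each such example $(x,y)$ multiplies the total weight at $x$ by $1-\gamma|v(x)-y|$. Therefore $\pi_c(1-\gamma)^{N_c}\le e^{-\gamma Q_x}$. Since $-\ln(1-\gamma)\le\gamma/(1-\gamma)$, we get
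$$(1-\gamma)Q_x\le N_c+\frac1\gamma\ln\frac1{\pi_c}.$$

Average this inequality over $c\sim\mathrm{Bernoulli}(p^*(x))$ and sum over $x\in A$. On the heavy training examples, the total discounted loss of $v$ then exceeds the total undiscounted loss of $p^*$ by at most
$$\sum_{x\in A}\frac{20\mu(x)}\tau\big(2\epsilon'+\Lambda|p^*(x)-y_0(x)|\big)\le\frac{20}\tau(2k\epsilon'+6k\nu\Lambda)\le\frac{160k\nu\Lambda^2}{\epsilon'}\le\alpha'\nu JB.$$
Here we used $-\ln(1-\epsilon')\le2\epsilon'$, $\ln(1/\epsilon')\le\Lambda$, inequality (1), and $\mathrm{err}_{U_i}(p^*)\le3\nu$. The last bound holds with high probability by Lemma 1.1(a).

Apply Lemma 1.1(a), again with $\alpha'$, to each of these two losses along all $JB$ training examples, counting light examples as zero. With high probability,
$$\operatorname{avg}_j\sum_iq_{j,i}a_i(v_j)\le\phi\big(\phi(a^*)+\alpha'\nu\big).\tag{5}$$

*The light points.* The objective minimized by $h_j$ is affine, so its value at $h_j$ is at most its value at $p^*$. By Lemma 1.3(a), the light terms contribute at most $0.9\,u(b^*)\le b^*+\epsilon'$ to $\operatorname{avg}_j\langle q_j,\ell_j\rangle$.

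Add this to (5), using $\phi(z)+z'\le\phi(z+z')$ for $z'\ge0$:
$$\operatorname{avg}_j\langle q_j,\ell_j\rangle\le\phi^2(a^*+b^*+\alpha'\nu+\epsilon')\le\phi^3(\nu)\le\phi^4(\overline{\mathrm{OPT}}).$$
By (4), $\operatorname{avg}_j\ell_{j,i}\le\phi^7(\overline{\mathrm{OPT}})$. Finally, $\phi^7(z)\le(1+10\alpha')z+10\epsilon'$ because $\alpha'\le1/20$. ∎

*Proof of Claim 1.2.* Condition on everything before the coin tosses, and fix $i$. For $x\in A$, let $\omega$ be its mass under $D_i$, and write $\gamma=\gamma(x)\le1/20$. Let $Y_x$ be the contribution of $x$ to $\mathrm{err}^A_{D_i}(f)-2a_i(\bar v)$.

Suppose first that $|\bar v(x)-1/2|\ge\gamma$. Then $f(x)\ne y$ implies
$$2(1-\gamma)|\bar v(x)-y|\ge(1-\gamma)(1+2\gamma)\ge1,$$
so $Y_x\le0$.

Otherwise, both labels $y$ satisfy $2(1-\gamma)|\bar v(x)-y|\ge1-3\gamma$. Thus $Y_x\le3\gamma\omega$ for either outcome of the coin. For at least one outcome the error at $x$ is at most $\omega/2$, and then $Y_x\le(3\gamma-1/2)\omega\le-6\gamma\omega$. By Lemma 1.2, the number $z=3\gamma\omega/\tau$ is at most $9/20$. Hence
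$$\mathbb E\,e^{Y_x/\tau}\le\tfrac12(e^z+e^{-2z})\le1.$$
The last inequality holds at $z=0$ and at $z=9/20$, and between them by convexity.

The $Y_x$ are independent, so Markov's inequality gives $\Pr[\sum_xY_x>\tau\Lambda]\le e^{-\Lambda}$. Since $\tau\Lambda=\epsilon'$, the claim follows. ∎

We now count the samples. PILOT uses $O(k\Lambda^2/\epsilon)$. The calls to DRAW and TEST use $O\big(\frac{\ln k}\epsilon(d\ln\frac2\epsilon+k\Lambda)\big)$ in total. The $J$ steps use $J(B+k)=O(k\Lambda^2/(\alpha\epsilon))$. These add up to the stated bound. The algorithm makes $J$ oracle calls, and its other operations take time polynomial in the number of samples. ∎

Neither term of the bound can be reduced by more than logarithmic factors, whatever the class.

**Theorem 2.** *Let $\mathcal F$ be any class with $d\ge2$, and let $\alpha\in[0,1]$, $\epsilon\le1/16$ and $\delta\le1/100$. Suppose that, on every instance, an algorithm draws at most $m$ samples and with probability at least $1-\delta$ returns a deterministic $f$ with $\max_i\mathrm{err}_{D_i}(f)\le(2+\alpha)\overline{\mathrm{OPT}}+\epsilon$. Then*
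$$m=\Omega\Big(\frac d\epsilon+\frac{k}{(\alpha+\epsilon)\epsilon}\ln\frac1\delta\Big).$$

*Proof.* For $d\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, realizable PAC learning of one distribution requires $\Omega(d/\epsilon)$ samples [5]. Giving all players the same distribution yields the first term.

For the second term, let $x_0,x_1$ be two points shattered by $\mathcal F$. Put $\beta=32(\alpha+\epsilon)$ and $a=4\epsilon/\beta\le1/8$. In the *base instance* there are two groups of $\lfloor k/2\rfloor$ players, indexed by $c\in\{0,1\}$. A player in group $c$ produces $(x_1,c)$ with probability $a$, and $(x_0,0)$ otherwise. A leftover player always produces $(x_0,0)$.

On the base instance, the algorithm assigns some label $c$ to $x_1$ with probability at least $1/2$. Some player $i$ in group $1-c$ is sampled at most $m/\lfloor k/2\rfloor$ times in expectation. Form the *modified instance* by raising this player's probability of $x_1$ to $a(1+\beta)=a+4\epsilon\le1/2$.

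Consider the mixture that labels $x_0$ by $0$ and gives $x_1$ the label $c$ with probability $1/(2+\beta)$. On the modified instance, its error on every player is at most $z=a(1+\beta)/(2+\beta)$, and $z\ge a/2$. A classifier with $f(x_1)=c$ has error at least $(2+\beta)z$ on player $i$. This exceeds $(2+\alpha)z+\epsilon$, because $(\beta-\alpha)z>\beta a/4=\epsilon$. So on the modified instance, $f(x_1)=c$ has probability at most $\delta$.

By data processing, the Kullback–Leibler divergence of the base transcript from the modified transcript is at least $\frac12\ln\frac1{4\delta}$. By the chain rule, only samples of player $i$ contribute to it, and each contributes at most
$$\frac{(4\epsilon)^2}{(a+4\epsilon)(1-a-4\epsilon)}\le\frac{32\epsilon^2}a=256(\alpha+\epsilon)\epsilon.$$
Therefore $m\ge\lfloor k/2\rfloor\ln\frac1{4\delta}\big/\big(512(\alpha+\epsilon)\epsilon\big)$. ∎

The factor $2$ is also necessary for this benchmark. If one player always produces $(x_1,0)$ and the others always produce $(x_1,1)$, then $\overline{\mathrm{OPT}}=1/2$, while every deterministic classifier has error $1$ on some player.

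## 4 Sample complexity upper bounds against the best single classifier

At $\alpha=0$, Theorem 2 forces a term $k/\epsilon^2$ on any algorithm that competes with mixtures. Against $\mathrm{OPT}$ we can avoid it by treating two cases separately. When $\mathrm{OPT}$ is small, Algorithm A1 with a moderate $\alpha$ suffices, since $\alpha\,\mathrm{OPT}$ is absorbed by $\epsilon$. When $\mathrm{OPT}$ is large, we take a vote among $O(\ln k)$ members of $\mathcal F$. Such a vote loses slightly less than a factor of two, and the difference absorbs an estimation error much larger than $\epsilon$.

---

**Algorithm A2**

**Initialize:** $K=\min\{d,k\}$ and $\rho=\epsilon\sqrt K$.

1. If $\rho\ge1$, **return** the output of A1 with accuracy $\epsilon/2$ and $\alpha=\epsilon/2$.
2. Let $f_0=\text{VOTE}(\rho)$.
3. Draw $\lceil3\Lambda/\rho\rceil$ samples from each player. If $f_0$ has empirical error above $3\rho$ on some player, **return** $f_0$.
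4. Otherwise **return** the output of A1 on the class $\mathcal F\cup\{f_0\}$, with accuracy $\epsilon/2$, failure probability $\delta/2$ and $\alpha=1/(14\sqrt K)$.

**Procedure VOTE$(\rho)$**

**Initialize:** $t=4s+1$, $\kappa=1/(24t)$, $\epsilon'=\kappa\rho/2$ and $\tau=\kappa\epsilon'/(9\Lambda)$.

1. If $d\le k$, draw $\big\lceil\frac C{\kappa\epsilon'}\big(d\ln\frac2{\kappa\epsilon'}+\Lambda\big)\big\rceil$ samples from each player, and **return** a member of $\mathcal F$ that minimizes the largest empirical error.
2. Run PILOT. Draw a sample $V_i$ of size $n_1=\lceil6k\ln(k/\tau)/(\kappa^2\tau)\rceil$ from each $D_i$.
3. For $r=1,\dots,t$:
   - Run DRAW to obtain $S_1^{(r)},\dots,S_k^{(r)}$.
   - Let $h^{(r)}\in\mathcal F$ minimize $\max_i\max\{\mathrm{err}_{S_i^{(r)}}(h),\mathrm{err}_{U_i}(h),\mathrm{err}_{V_i}(h)\}$.
   - Run TEST$(h^{(r)},\mathcal X)$.
4. **Return** the classifier given by the majority of $h^{(1)},\dots,h^{(t)}$ on $A$ and by ROUND$(h^{(1)},\dots,h^{(t)})$ on $L$.

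---

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm A2 returns a deterministic classifier $f$ with $\mathrm{err}_{D_i}(f)\le2\,\mathrm{OPT}+\epsilon$ for all $i\in[k]$. It uses*
$$m=\tilde O\Big(\frac{d+k\sqrt{\min\{d,k\}}}{\epsilon}\Big)$$
*samples.*

The proof rests on the following guarantee for VOTE.

**Lemma 3.1.** *For $\rho\in[\epsilon,1)$, VOTE$(\rho)$ uses $\tilde O((d+kK)/\rho)$ samples. With high probability, its output $f_0$ has error at most $\max\{2\,\mathrm{OPT},\rho\}$ on every player.*

*Proof.* Let $\nu=\max\{\mathrm{OPT},\rho/2\}$, and fix $h^*\in\mathcal F$ with error at most $u(\nu)$ on every player. Since $\epsilon'\le\kappa\nu$ and $\kappa=1/(24t)$,
$$u(z)\le(1+2\kappa)z\ \text{ for }z\ge\nu,\qquad(1+2\kappa)^6\le e^{1/(2t)}\le1+1/t.\tag{6}$$

Suppose first that $d\le k$. By Lemma 1.1(a), all empirical errors of $h^*$ are at most $u^2(\nu)$, so the same holds for $f_0$. Lemma 1.1(b) and Sauer's lemma, applied to each player, bound the true errors of $f_0$ by $u^3(\nu)\le2\nu$. This case uses $\tilde O(dk/\rho)$ samples.

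Now let $d>k$. Every sample in the objective of Step 3 has at least $3\Lambda/(\kappa\epsilon')$ elements. With high probability, the objective is therefore at most $\theta=u^2(\nu)$ at $h^*$, and hence at $h^{(r)}$, in every round. By Lemma 1.3(b), each player $i$ has a set $G_i$ of at least $t-s$ rounds with
$$\mathrm{err}_{D_i}(h^{(r)})\le u^5(\nu)\qquad\text{for all }r\in G_i.\tag{7}$$

Next we bound the heavy error in all rounds, including those outside $G_i$. A labeling of $A$ is determined by the set $Z\subseteq A$ on which it differs from $y_0$. Condition on the pilot samples. For each $i$ and $Z$, apply Lemma 1.1(a) to the heavy error of this labeling on $V_i$, with $z=\Lambda+|Z|\ln(k/\tau)$. Since $|A|\le k/\tau$, the failure probabilities for one player sum to $e^{-\Lambda}(1+\tau/k)^{|A|}\le e^{1-\Lambda}$.

For the labeling given by $h^{(r)}$, inequality (1) shows that $|Z|\le2k\theta/\tau$. Thus, with high probability, for all $i$ and $r$,
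$$\mathrm{err}^A_{D_i}(h^{(r)})\le(1+\kappa)\theta+\frac{3(\Lambda+|Z|\ln(k/\tau))}{\kappa n_1}\le(1+2\kappa)\theta+\epsilon'\le u^5(\nu).\tag{8}$$

A mistake of the majority on $A$ requires at least $2s+1=t-2s$ mistaken voters. Together with Lemma 1.4, (7) and (8), this gives
$$\mathrm{err}^A_{D_i}(f_0)+\mathrm{err}^L_{D_i}(\psi)\le\frac1{2s+1}\Big(\sum_{r\in G_i}\mathrm{err}_{D_i}(h^{(r)})+\sum_{r\notin G_i}\mathrm{err}^A_{D_i}(h^{(r)})\Big)\le\frac{t\,u^5(\nu)}{2s+1}.$$
Since $9\tau\Lambda/\kappa=\epsilon'$, the second part of Lemma 1.4 and (6) imply
$$\mathrm{err}_{D_i}(f_0)\le u\Big(\frac{t\,u^5(\nu)}{2s+1}\Big)\le\frac{t(1+2\kappa)^6}{2s+1}\,\nu\le\frac{t+1}{2s+1}\,\nu=2\nu.$$

The samples $V_i$ have total size $\tilde O(k^2/\rho)$. PILOT and the $t$ rounds use $\tilde O((d+k)/\rho)$ samples. ∎

*Proof of Theorem 3.* If $\rho\ge1$, then $k/\epsilon^2\le k\sqrt K/\epsilon$, and the result follows from Theorem 1. Assume that $\rho<1$.

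Let $E$ be the largest true error of $f_0$, and let $\hat E$ be its largest empirical error in Step 3. By Lemma 3.1 and by Lemma 1.1(a) with $\kappa=1$, with probability at least $1-\delta/2$,
$$E\le\max\{2\,\mathrm{OPT},\rho\},\qquad\hat E\le2E+\rho,\qquad E\le2\hat E+\rho.$$

If $\hat E>3\rho$, then $E>\rho$. Hence $E\le2\,\mathrm{OPT}$, and returning $f_0$ is correct.

Otherwise $E\le7\rho$. The class $\mathcal F\cup\{f_0\}$ then has VC dimension at most $d+1$ and optimal error at most $\min\{\mathrm{OPT},7\rho\}$. By Theorem 1, with probability at least $1-\delta/2$, Step 4 returns a classifier with error at most
$$2\,\mathrm{OPT}+7\alpha\rho+\epsilon/2=2\,\mathrm{OPT}+\epsilon.$$

Steps 2 and 3 use $\tilde O((d+kK)/\rho)$ samples, and Step 4 uses $\tilde O(d/\epsilon+k/(\alpha\epsilon))$. Both bounds are $\tilde O((d+k\sqrt K)/\epsilon)$. ∎

## 5 Discussion

The table compares the bounds for deterministic classifiers with error $(2+\alpha)\mathrm{OPT}+\epsilon$, omitting logarithmic factors.

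| Algorithm | Factor $2+\alpha$, for $\alpha\ge2\epsilon$ | Factor $2$ |
|---|---|---|
| A full training set per player | $dk/\epsilon$ | $dk/\epsilon$ |
| Nguyễn and Zakynthinou [12] | $(d+k)/(\alpha^4\epsilon)$ | $(d+k)/\epsilon^5$ |
| Majority vote applied to [15, 16] | $(d+k)/(\alpha\epsilon)$ | $(d+k)/\epsilon^2$ |
| Algorithm A1 | $d/\epsilon+k/(\alpha\epsilon)$ | $d/\epsilon+k/\epsilon^2$ |
| Algorithm A2 | $(d+k\sqrt{\min\{d,k\}})/\epsilon$ | $(d+k\sqrt{\min\{d,k\}})/\epsilon$ |

Against the best mixture, Theorems 1 and 2 determine the sample complexity of every class with $d\ge2$ to be $\tilde\Theta\big(\frac d\epsilon+\frac k{(\alpha+\epsilon)\epsilon}\big)$. The price of approaching the factor $2$ is thus paid once per player and does not grow with the dimension. When the dimension term dominates, Algorithm A1 saves a factor $1/\alpha^4$ over [12] and a factor $1/\alpha$ over the bound derived from [15]. For constant $\alpha$ there is no polynomial gain, and the logarithmic factors in the $k$ term of [12] can be smaller than ours.

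Against the best single classifier, the better of our two algorithms uses
$$\tilde O\Big(\frac1\epsilon\Big(d+k\min\Big\{\frac1{\alpha+\epsilon},\sqrt d,\sqrt k\Big\}\Big)\Big)$$
samples. This matches the single-task lower bound $\Omega(d/\epsilon)$ up to logarithmic factors whenever $d\ge k\min\{1/(\alpha+\epsilon),\sqrt k\}$. We do not prove a matching lower bound for this benchmark for all smaller $d$. In particular, we do not know whether $\tilde O((d+k)/\epsilon)$ samples always suffice for error $2\,\mathrm{OPT}+\epsilon$. Algorithm A2 also solves a min-max problem over $\mathcal F$, and we do not claim that it is oracle-efficient.
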